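# Point-Based POMDP Planning: A Tight Trade-off Between Sample Spacing and History

Claude

*Autonomous unpublished manuscript*

## Abstract

With discount $\gamma$ and reward range $R$, the standard bound for point-based value iteration turns a sample spacing $\delta$ into an error of $R\delta/(1-\gamma)^2$. We give an algorithm that accepts an arbitrary finite belief set and a history length $k$. Up to an arbitrarily small additive term, its regret is at most $3R\delta/((1-\gamma)\sqrt{1-\gamma^k})$. Here $\delta$ is measured in Hellinger distance and averaged over the discounted occupancy of an optimal policy. The error does not depend on the number of states, and the running time is nearly quadratic in the number of beliefs and exponential in $k$. The analysis also recovers the earlier 1-norm bounds and allows the spacing to grow with depth at any rate. We show that the standard update cannot achieve our bound, and we prove matching lower bounds on memory and, under Gap-ETH, on running time.

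## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) describes an agent that must act without seeing the state of its environment. Point-based algorithms plan in such models by restricting computation to a finite set $\mathcal B$ of beliefs. The basic question about them is how good a policy can be obtained from a given $\mathcal B$.

The first answer bounded the error by the 1-norm spacing of $\mathcal B$ times the square of the effective horizon [Pineau et al., 2003]. Smith and Simmons [2005] let the spacing grow geometrically with depth, which combines the curse of dimensionality and the curse of history in one bound. They left open whether beliefs can instead be weighted by *discounted occupancy*, so that improbable beliefs count for less.

Later work reduced the region that must be covered [Hsu et al., 2007, Zhang et al., 2014]. In particular, Hsu et al. showed that a suitable cover of the beliefs reachable under an optimal policy suffices, but its radius must still be of order $\epsilon(1-\gamma)^2/R$ for error $\epsilon$. Other bounds use relative entropy under a mixing assumption [McAllester and Singh, 1999], or total variation under a stability assumption [Kutay et al., 2026].

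This paper determines the worst-case value of a belief set up to a constant factor. Suppose that the beliefs at time $t$ lie within Hellinger distance $\delta_t$ of $\mathcal B$, where $\delta_t$ is nondecreasing, and define

$$\mathcal E_k=R\sum_{t\ge0}\gamma^t\min\Big\{1,\frac{\delta_t}{\sqrt{1-\gamma^k}}\Big\}.\tag{1}$$

We compute a controller that remembers one point of $\mathcal B$ and fewer than $k$ steps of history, and whose regret is at most $3\mathcal E_k+\epsilon$. The spacing condition is needed only in mean square under one optimal policy, and a variant answers the occupancy question. No mixing is assumed. The points need not form a grid or contain the visited beliefs in their convex hull, so they can be samples from a simulation in high dimension.

The last part of the paper shows that $\mathcal E_k$ is the correct order and that a new algorithm is needed to reach it.

## 2 POMDP BACKGROUND

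A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ (at least two), and observations $\mathcal Z$, a discount $0<\gamma<1$, and an initial belief $b_0$. Its dynamics are the matrices $M^{a,z}(s,s')=\Pr(s',z\mid s,a)$. We shift the rewards to lie in $[0,R]$. The expected discounted reward of a policy $\pi$ is $J^\pi$, the optimal value is $V^*$, and the regret of $\pi$ is $V^*(b_0)-J^\pi(b_0)$. The belief at time $t$ is $b_t$, and $\bar\Delta$ is the set of beliefs reachable from $b_0$.

A *controller of width $K$* has at most $K$ memory states at each time. It chooses its action from its memory, and updates its memory from the old memory, the action, and the observation. Both rules may be randomized and may depend on time.

For nonnegative vectors, write $|x|=\sum_s x(s)$ and let $h(x,y)=\|\sqrt x-\sqrt y\|_2$ be the Hellinger distance. For beliefs,

$$h(b,c)^2\le\|b-c\|_1\le 2h(b,c).\tag{2}$$

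Applying the same Markov kernel to both arguments cannot increase $h$. We write $h(b,\mathcal B)=\min_{c\in\mathcal B}h(b,c)$. We assume $b_0\in\mathcal B$, which costs at most one extra point.

## 3 POINT-BASED PLANNING WITH FLOWS

Standard point-based value iteration starts from the zero vector and keeps one $\alpha$ vector per point. An update replaces these vectors with the best one-step backup at each point of $\mathcal B$. Let $V_t^{\mathcal B}$ be their upper envelope after $t$ updates, and let $V_t$ be the exact iterate.

Smith and Simmons define the discounted reachability $\rho(b)=\gamma^L$, where $L$ is the least number of steps from $b_0$ to $b$. Suppose that each $b\in\bar\Delta$ is within 1-norm distance $\delta\rho(b)^{-p}$ of $\mathcal B$, with $0\le p<1$. Their Theorem 3 states that

$$\sup_{b\in\bar\Delta}\rho(b)^p\,|V_t(b)-V_t^{\mathcal B}(b)|\le\frac{R\delta}{(1-\gamma^{1-p})^2}.\tag{3}$$

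(Their displayed definitions invert the weight. We follow their verbal description, in which deeper beliefs tolerate more error.) Their general conversion from value error to regret costs a further factor $2\gamma^{1-p}/(1-\gamma^{1-p})$.

We proceed differently. We let a controller see the hidden state, use $\mathcal B$ to charge for this information, and then take the information away. Penalized information relaxations are a known source of upper bounds [Brown et al., 2010]. Our penalty is designed so that the relaxed solution can also be rounded to a legal policy. The square root in (1) comes from bounding the total variance along a trajectory, an idea familiar from repeated games [Aumann and Maschler, 1995] and from sample complexity [Azar et al., 2013].

### 3.1 THE FLOW PROGRAM

Divide time into $N$ stages of $k$ steps and put $\lambda=\gamma^k$. In this subsection and in Lemmas 2–5, rewards are scaled so that $R=1-\gamma$. Values then lie in $[0,1]$, and the discounted reward within a stage lies in $[0,1-\lambda]$.

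A *plan* is a randomized rule for one stage. It chooses $k$ actions and finally a point of $\mathcal B$, with each choice based on the actions and observations so far in that stage. For an *outcome* $w=(a_1,z_1,\dots,a_k,z_k,c')$, put

$$M_w=M^{a_1,z_1}\cdots M^{a_k,z_k},\qquad L_w(s)=\sum_{s'}M_w(s,s').$$

Represent a plan by the vector $\sigma$, where $\sigma_w$ is the product of the probabilities of its $k+1$ choices along $w$. This is the sequence form [Koller et al., 1996]. These vectors form a polytope $\Sigma$, described by requiring that the weights of the choices after each prefix sum to the weight of that prefix. In particular, a mixture of plans is a plan.

From state $s$, outcome $w$ has probability $\sigma_wL_w(s)$, so

$$\sum_w\sigma_wL_w(s)=1\qquad(\sigma\in\Sigma).\tag{4}$$

Given $s$ and $w$, the law of the hidden path does not depend on the plan. Let $r_w(s)$ be the resulting expected stage reward, taken to be zero if $L_w(s)=0$.

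An *informed controller* starts at the point $b_0$. At the beginning of stage $n$, holding point $c$, it is told the hidden state $s$ and runs a plan $\sigma^{n,c,s}$. Let $x_{n,c}(s)$ be the probability of the pair $(c,s)$ at that time, and let $y_{n,c,w}(s)=x_{n,c}(s)\sigma^{n,c,s}_w$. We call $y$ a *flow*. The flows are exactly the nonnegative solutions of the linear constraints

$$x_{0,c}=\mathbf 1\{c=b_0\}\,b_0,\qquad (y_{n,c,w}(s))_w\in x_{n,c}(s)\Sigma,\qquad x_{n+1,c'}=\sum_c\sum_{w\text{ ending in }c'}y_{n,c,w}M_w.\tag{5}$$

For $\eta\in[0,1]$ and $u,v\ge0$, define

$$f_\eta(u,v)=\max_{|d|\le1}\big[(u-v)d-\eta ud^2\big],\qquad D_\eta(b,\mathcal B)=\min_{c\in\mathcal B}\sum_sf_\eta(b(s),c(s)).\tag{6}$$

Fix parameters $0\le\eta_0\le\dots\le\eta_{N-1}\le1$. The reward and penalty of stage $n$ are

$$G_n=\sum_{c,w,s}L_w(s)\,y_{n,c,w}(s)\,r_w(s),\qquad P_n=\sum_{c,w,s}L_w(s)\,f_{\eta_n}\big(y_{n,c,w}(s),\,|y_{n,c,w}|\,c(s)\big).$$

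The objective is $F(y)=\sum_{n<N}\lambda^n(G_n-P_n)$.

---

**Algorithm 1.** $\text{flow-plan}(\mathcal B,k,N,\eta,\xi)$.

1. Find a flow $y$ with $F(y)\ge\max F-\xi$.
2. Set $\bar\sigma^{n,c}_w=|y_{n,c,w}|/|x_{n,c}|$, using any plan if $|x_{n,c}|=0$.
3. Return the controller that runs $\bar\sigma^{n,c}$ when it holds point $c$ at stage $n$, and acts arbitrarily after the last stage. Also return the vector $\alpha$ of its expected discounted rewards over the $N$ stages, indexed by initial state.

---

The plan $\bar\sigma^{n,c}$ is the mixture of the plans $\sigma^{n,c,s}$ with weights $x_{n,c}(s)/|x_{n,c}|$. The returned controller therefore never sees the state. Its width is at most $|\mathcal B|(|\mathcal A||\mathcal Z|)^{k-1}$, and its value at any belief $b$ is at least $\alpha\cdot b$.

### 3.2 ERROR BOUNDS

We first compare the penalty with the two distances.

**Lemma 1.** *The function $f_\eta$ is nonnegative, convex, and positively homogeneous. It satisfies $f_\eta(u,v)\le|u-v|$ and, for $\eta>0$,*

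$$f_\eta(u,v)\le(1+1/\eta)(\sqrt u-\sqrt v)^2.$$

*Proof.* It is a maximum of linear functions, one of which is zero. The first upper bound is immediate. For the second, put $g=|\sqrt u-\sqrt v|$, so that $|u-v|\le2g\sqrt u+g^2$. For $|d|\le1$,

$$(u-v)d-\eta ud^2\le g^2+2g\sqrt u\,|d|-\eta ud^2\le g^2+g^2/\eta.\qquad\square$$

Thus $F$ is concave and $f_\eta$ is subadditive. Next we show that every policy supplies a good flow.

**Lemma 2.** *For every policy $\pi$ there is a flow $y$ with*

$$F(y)\ge J^\pi(b_0)-\lambda^N-\sum_{n<N}\lambda^nE_\pi D_{\eta_n}(b_{nk},\mathcal B).$$

*Proof.* For a history $g$ of length $nk$ with $n<N$, let $b_g$ be its belief and let $c_g$ attain $D_{\eta_n}(b_g,\mathcal B)$. Use $b_0$ for the empty history. For impossible histories and histories of length $Nk$, choose $c_g$ arbitrarily. Let $\sigma^g$ be the plan that follows $\pi$ for $k$ steps after $g$ and then names the point of the extended history. Define

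$$x_{n,c}=\sum_{g:\,c_g=c}\Pr(g)\,b_g,\qquad y_{n,c,w}=\sum_{g:\,c_g=c}\Pr(g)\,\sigma^g_w\,b_g.$$

Let $g'$ extend $g$ by the actions and observations in $w$. Then $\Pr(g)\sigma_w^gb_gM_w$ equals $\Pr(g')b_{g'}$ if $w$ ends in $c_{g'}$, and equals zero otherwise. Together with the convexity of $\Sigma$, this verifies (5).

The reward $G_n$ is that of $\pi$ in stage $n$, and the stages from $N$ onward contribute at most $\lambda^N$. Since $|y_{n,c,w}|=\sum_{g:c_g=c}\Pr(g)\sigma^g_w$, subadditivity, homogeneity, and (4) give

$$P_n\le\sum_g\Pr(g)\sum_s\sum_w\sigma_w^gL_w(s)\,f_{\eta_n}(b_g(s),c_g(s))=E_\pi D_{\eta_n}(b_{nk},\mathcal B).\qquad\square$$

To analyze the rounding step, we follow a slightly concave function of the value.

**Lemma 3.** *Let $\psi(v)=v-\eta v^2$ with $0\le\eta\le1$. On a finite set, let $Y$ be a nonnegative measure, $Q$ a probability measure, and $v$ a function into $[0,1]$ with $Q$-mean $\bar v$. For every $m\ge0$,*

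$$\sum_oY(o)\psi(v(o))\le|Y|\,\psi(\bar v)+\sum_of_\eta(Y(o),mQ(o)).$$

*Proof.* Put $e=v-\bar v$ and $d=\psi'(\bar v)e$. Since $|\psi'(\bar v)|\le1$, we have $|d|\le|e|\le1$. Also $\sum Qd=0$. Hence

$$\sum Y\,(\psi(v)-\psi(\bar v))=\sum(Yd-\eta Ye^2)\le\sum\big[(Y-mQ)d-\eta Yd^2\big].$$

Apply (6) to each term. $\square$

**Lemma 4.** *For every flow $y$, steps 2 and 3 of Algorithm 1 give*

$$\alpha\cdot b_0\ge F(y)-(1-\lambda)\sum_{n<N}\lambda^n\eta_n.$$

*Proof.* Let $\alpha_{n,c}(s)\in[0,1]$ be the remaining reward of the rounded controller from stage $n$, point $c$, and state $s$, with $\alpha_{N,c}=0$. We average these values under the *informed* controller:

$$A_n=\sum_{c,s}x_{n,c}(s)\,\alpha_{n,c}(s),\qquad U_n=\sum_{c,s}x_{n,c}(s)\big(1-\alpha_{n,c}(s)^2\big)\in[0,1].$$

Fix $n,c,s$, and apply Lemma 3 to pairs consisting of an outcome $w$ and a hidden path from $s$, with the following choices:

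- $Y$ is $x_{n,c}(s)$ times the law of the pair under $\sigma^{n,c,s}$.
- $Q$ is the law of the pair under $\bar\sigma^{n,c}$, and $m=|x_{n,c}|\,c(s)$.
- $v=r+\lambda\alpha_{n+1,c'}(s')$, where $r$ is the stage reward and $c',s'$ are the final point and state.

The $Q$-mean of $v$ is $\alpha_{n,c}(s)$. The measures $Y$ and $mQ$ equal $y_{n,c,w}(s)$ and $|y_{n,c,w}|c(s)$, respectively, times the same product of entries of the matrices $M^{a,z}$. These products sum over paths to $L_w(s)$. By homogeneity, the penalty in Lemma 3 is therefore the contribution of $(c,s)$ to $P_n$.

Since $0\le r\le1-\lambda$, convexity gives $v^2\le1-\lambda+\lambda\alpha_{n+1,c'}(s')^2$. Summing Lemma 3 over $c$ and $s$ now yields

$$G_n+\lambda A_{n+1}-\eta_n(1-\lambda U_{n+1})\le A_n-\eta_n(1-U_n)+P_n.$$

Multiply by $\lambda^n$ and sum over $n$. Since $A_N=0$,

$$F(y)\le A_0+\sum_{n<N}\lambda^n\eta_n(U_n-\lambda U_{n+1}).$$

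Here $A_0=\alpha\cdot b_0$ and $U_N=1$. For $n<N$ the coefficient of $U_n$ is $\lambda^n(\eta_n-\eta_{n-1})\ge0$, with $\eta_{-1}=0$. Replacing every $U_n$ by $1$ proves the claim. $\square$

Step 1 can be carried out by forward and backward sweeps over $\mathcal B$. The method is counterfactual regret minimization [Zinkevich et al., 2007], applied to linearizations of $F$.

**Lemma 5.** *Step 1 takes $O(1+N^4k^2\xi^{-2}\log(|\mathcal A||\mathcal B|))$ sweeps, each using $O(N|\mathcal B|^2(|\mathcal A||\mathcal Z|)^k|\mathcal S|^2)$ real arithmetic operations, including exponentials.*

*Proof.* An informed controller consists of a distribution at each decision $I=(n,c,s,u)$, where $u$ is a sequence of at most $k$ action-observation pairs. Define $L_u$ in the same way as $L_w$.

In sweep $i$, compute the flow $y^i$ of the current controller. Freeze every maximizer $d$ in (6) at its value for $y^i$. This gives a linear function $F_i\ge F$ with $F_i(y^i)=F(y^i)$. The coefficient $\phi_{n,c,w}(s)$ of $y_{n,c,w}(s)$ in $F_i$ has absolute value at most $3L_w(s)+c\cdot L_w$.

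Working backward, give each choice at $I$ a score, and let $v_i(I)$ be the mean score under the current distribution, with $v_i=0$ at stage $N$. An action $a$ scores $\sum_zv_i(n,c,s,uaz)$. A final choice $c'$ completing the outcome $w$ scores

$$\phi_{n,c,w}(s)+\sum_{s'}M_w(s,s')\,v_i(n+1,c',s',\emptyset).$$

Since $\sum_zL_{uaz}=L_u$, backward induction bounds the absolute scores at $I$ by $(4(N-n)-1)L_u(s)+c\cdot L_u$. This is at most $\kappa_I=4N(L_u(s)+c\cdot L_u)$.

Fix an informed controller whose flow $y^*$ maximizes $F$. Let $x^*(I)$ be $x^*_{n,c}(s)$ times the product of its action probabilities along $u$, and let $v_i^*(I)$ be the mean score under its distribution at $I$. By (5), the following sum telescopes:

$$\sum_Ix^*(I)\big(v_i^*(I)-v_i(I)\big)=F_i(y^*)-F_i(y^i).\tag{7}$$

Applying (4) to each stage and each prefix length gives $\sum_Ix^*(I)\kappa_I=8N^2(k+1)$.

Update each distribution by exponential weights. With at most $m=|\mathcal A||\mathcal B|$ choices and scores in $[-\kappa_I,\kappa_I]$, its regret over $K$ sweeps is at most $\kappa_I\sqrt{2K\ln m}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. By concavity and (7), the average flow $\bar y$ satisfies

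$$F(y^*)-F(\bar y)\le\frac1K\sum_i\big(F_i(y^*)-F_i(y^i)\big)\le8N^2(k+1)\sqrt{2\ln m/K}.$$

Each sweep uses $O(|\mathcal S|^2)$ operations per triple $(n,c,w)$. $\square$

Alternatively, restricting $d$ in (6) to multiples of $1/j$ changes each $P_n$ by at most $1/j^2$ and gives a linear program. For rational data, this solves step 1 with polynomial bit complexity in the size of the program and $1/\xi$.

We now restore the original reward scale.

**Theorem 1.** *The output of Algorithm 1 satisfies, for every policy $\pi$,*

$$J^\pi(b_0)-\alpha\cdot b_0\le\frac R{1-\gamma}\Big[\sum_{n<N}\lambda^n\big((1-\lambda)\eta_n+E_\pi D_{\eta_n}(b_{nk},\mathcal B)\big)+\lambda^N+\xi\Big].$$

*Proof.* Combine Lemmas 2 and 4 with the guarantee of step 1. $\square$

Take $k=1$ and $\eta_n=0$. Under the hypothesis of (3), Lemma 1 then bounds the *regret* by $R\delta/((1-\gamma)(1-\gamma^{1-p}))$, plus an arbitrarily small term. This is already no larger than the value error bound (3). Positive $\eta_n$ gives our main result.

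**Theorem 2.** *Let $k\ge1$ and $\epsilon>0$, and let $\pi$ be any policy, such as an optimal one. The algorithm need not know $\pi$.*

*(a) Given $0<\delta_0\le\delta_1\le\cdots$ with $E_\pi h(b_t,\mathcal B)^2\le\delta_t^2$ for all $t$, Algorithm 1 achieves*

$$J^\pi(b_0)-\alpha\cdot b_0\le3\mathcal E_k+\epsilon.$$

*(b) Let $d^\pi=(1-\lambda)\sum_n\lambda^n\,\mathrm{law}_\pi(b_{nk})$, which for $k=1$ is the usual discounted occupancy. Given $\delta>0$ with $E_{b\sim d^\pi}h(b,\mathcal B)^2\le\delta^2$, Algorithm 1 achieves*

$$J^\pi(b_0)-\alpha\cdot b_0\le\frac{3R\delta}{(1-\gamma)\sqrt{1-\gamma^k}}+\epsilon.$$

*In both cases the operation count is $|\mathcal B|^2(|\mathcal A||\mathcal Z|)^k\log(|\mathcal A||\mathcal B|)$ times a polynomial in $|\mathcal S|$, $k$, $1/(1-\gamma)$, and $R/\epsilon$.*

*Proof.* Put $\xi=\epsilon(1-\gamma)/(2R)$.

For (a), put $\eta_n=\delta_{nk}/\sqrt{1-\lambda}$, and let $N$ be the first $n$ with $\eta_n>1$ or $\lambda^n\le\xi$. For $n<N$, Lemma 1 gives

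$$(1-\lambda)\eta_n+E_\pi D_{\eta_n}(b_{nk},\mathcal B)\le(1-\lambda)(2\eta_n+\eta_n^2)\le3(1-\lambda)\eta_n.$$

The term $\lambda^N$ is either at most $\xi$ or equal to $\sum_{n\ge N}(1-\lambda)\lambda^n\min\{1,\eta_n\}$. The bracket in Theorem 1 is thus at most

$$3\sum_{n\ge0}(1-\lambda)\lambda^n\min\{1,\eta_n\}+2\xi.$$

Now use $(1-\lambda)\lambda^n=(1-\gamma)\sum_{t=nk}^{nk+k-1}\gamma^t$ and the monotonicity of $\delta_t$.

For (b), use the constant $\eta=\delta/\sqrt{1-\lambda}$ and the least $N$ with $\lambda^N\le\xi$. The claim is trivial if $\eta>1$. Otherwise the bracket is at most $\eta+(1+1/\eta)\eta^2+2\xi\le3\eta+2\xi$.

The operation count follows from Lemma 5. $\square$

The same rate holds in the weighted norm of (3), still with one vector per point.

**Theorem 3.** *Let $0\le p<1$ and $0<\delta<1$, and suppose $h(b,\mathcal B)\le\delta\rho(b)^{-p}$ on $\bar\Delta$. With $O(|\mathcal B|\log(2/\delta))$ calls to Algorithm 1, one obtains $|\mathcal B|$ vectors whose upper envelope $\hat V\le V^*$ satisfies*

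$$\sup_{b\in\bar\Delta}\rho(b)^p\big(V^*(b)-\hat V(b)\big)\le\frac{20R\delta}{\sqrt{1-\gamma^k}\,(1-\gamma^{1-p})}+\epsilon.$$

*Proof.* For each $c\in\mathcal B$, run the algorithm of Theorem 2(a) from initial belief $c$, once for each profile $3\cdot2^j\delta\gamma^{-pt}$ with $0\le j\le\lceil\log_2(1/\delta)\rceil$. Keep the output $\alpha_c$ that is largest at $c$. Each output is a lower bound on $V^*$.

Fix $b\in\bar\Delta$, and put $\delta'=\delta\rho(b)^{-p}$ and $C=R/(\sqrt{1-\gamma^k}(1-\gamma^{1-p}))$. Since $C\ge R/(1-\gamma)$, we may assume $\delta'<1$. Choose $c\in\mathcal B$ with $h(b,c)\le\delta'$.

Take a deterministic history-based policy that is optimal from $c$, and run it for $t$ steps from both $c$ and $b$. For each history $g$, let $u_g$ and $v_g$ be the respective unnormalized beliefs. Then $\sum_gh(u_g,v_g)^2\le\delta'^2$. Write $\hat u_g,\hat v_g$ for their normalizations, using any point of $\mathcal B$ for a zero vector. By the triangle inequality,

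$$\sqrt{|u_g|}\;h(\hat u_g,\hat v_g)\le h(u_g,v_g)+\Big|\sqrt{|u_g|}-\sqrt{|v_g|}\Big|\le2h(u_g,v_g).$$

Each $\hat v_g$ is within $\delta'\gamma^{-pt}$ of $\mathcal B$. By Minkowski's inequality, the root mean square distance to $\mathcal B$ at time $t$, starting from $c$, is at most $3\delta'\gamma^{-pt}$.

One of the profiles lies between this bound and twice this bound. Theorem 2(a) therefore gives $V^*(c)-\alpha_c\cdot c\le18C\delta'+\epsilon$. Finally, let $\alpha^*$ be the value vector of a policy optimal at $b$. Then

$$(\alpha^*-\alpha_c)\cdot b\le V^*(c)-\alpha_c\cdot c+\frac R{1-\gamma}\|b-c\|_1\le20C\delta'+\epsilon.\qquad\square$$

### 3.3 IMPLICATIONS FOR CHOOSING BELIEFS

With $k=1$, a Hellinger spacing of order $\epsilon(1-\gamma)^{3/2}/R$ suffices for regret $\epsilon$. A coarser set can be paid for with history. Whenever $\delta\le\epsilon(1-\gamma)/(9R)$, Theorem 2(b), run with additive term $\epsilon/2$, gives regret $\epsilon$ with

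$$k=\Big\lceil\frac{72R^2\delta^2}{\epsilon^2(1-\gamma)^3}\Big\rceil.$$

The two curses thus appear as separate factors in the running time, $|\mathcal B|^2$ and $(|\mathcal A||\mathcal Z|)^k$, and $\delta$ moves work from one to the other. The restriction $p<1$ also disappears at $b_0$: for $\delta_t=\delta\gamma^{-pt}$, the sum (1) tends to zero with $\delta$ for every $p\ge0$.

The occupancy bound justifies collecting points by simulation. Suppose that some unknown set of $j$ points has mean square distance at most $\delta^2$ under $d^\pi$. Let $\mathcal B$ contain $m$ independent draws from a distribution $\nu\ge d^\pi/C$. Then

$$E_{\mathcal B}\,E_{b\sim d^\pi}h(b,\mathcal B)^2\le4\delta^2+Cj/m.$$

To see this, partition the beliefs by their nearest unknown point, and regard each draw as coming from $d^\pi$ with probability $1/C$. A cell of mass $q$ receives no such draw with probability at most $e^{-qm/C}$. Since $h^2\le2$, missed cells contribute at most $2Cj/(em)$ in expectation. In any other cell, the first such draw has the conditional law of $d^\pi$. The triangle inequality through the cell's center bounds the total contribution of these cells by $4\delta^2$.

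## 4 LOWER BOUNDS

This section shows first that the standard update cannot achieve Theorem 2, and then that the rate in Theorem 2 cannot be improved. Throughout, $R=1$. We use the elementary bound

$$h\Big(\big(\tfrac{1+\theta}2,\tfrac{1-\theta}2\big),\big(\tfrac12,\tfrac12\big)\Big)\le\theta\qquad(0\le\theta\le1).\tag{8}$$

### 4.1 THE STANDARD UPDATE

**Theorem 4.** *Let $\gamma\ge1/2$ and $0<\delta\le1-\gamma$. There are a four-state POMDP and a finite set $\mathcal B\subseteq\bar\Delta$ containing $b_0$, with $h(b,\mathcal B)\le\delta$ on $\bar\Delta$, such that standard point-based value iteration, breaking ties toward the first action, has*

$$\lim_{t\to\infty}\big(V_t(b_0)-V_t^{\mathcal B}(b_0)\big)\ge\frac{\delta}{32(1-\gamma)^2}.$$

*Proof.* Put $\theta=\delta/2$. There is one observation. The states $+$ and $-$ pay $1/2$, and the absorbing states *win* and *lose* pay $1$ and $0$. From $+$ or $-$, the actions behave as follows:

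- *Stop* sends $+$ to *win* and $-$ to *lose*.
- *Reset* draws a new state $\pm$ with probabilities $(1\pm\theta)/2$. This distribution is also $b_0$.
- *Wait* moves to *win* with probability $\theta$, and otherwise draws $\pm$ uniformly.

Call a belief *tilted* if $b(+)-b(-)=\theta(b(+)+b(-))$. Every reachable belief is tilted or has $b(+)=b(-)$. In the latter case it is within $\theta$ of its tilted successor under *reset*, by (8). Let $\mathcal B$ be a finite $\theta$-net of the tilted reachable beliefs, drawn from that set and containing $b_0$.

Subtract $1/2$ from all rewards, which changes neither the choices nor the error. Put $u_t=\frac12\sum_{i<t}\gamma^i$. We claim that after $t\ge1$ updates the only vector is $(\gamma u_{t-1},-\gamma u_{t-1},u_t,-u_t)$. This holds for $t=1$.

For the next update, consider a tilted belief with mass $m$ on $\{+,-\}$. The absorbing states contribute equally under all actions. The other states contribute $\gamma m\theta u_t$ under *stop* and *wait*, and $\gamma^2m\theta u_{t-1}$ under *reset*. So *stop* is selected at every point, which proves the claim.

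Thus $V_t^{\mathcal B}(b_0)\to\gamma\theta/(2(1-\gamma))$. Waiting forever earns $\gamma\theta/(2(1-\gamma)(1-\gamma+\gamma\theta))$. The difference is

$$\frac{\gamma^2\theta(1-\theta)}{2(1-\gamma)(1-\gamma+\gamma\theta)}\ge\frac\delta{32(1-\gamma)^2}.\qquad\square$$

An arbitrarily small bonus for *stop* removes the ties. At $\delta=1-\gamma$, the standard update loses a constant fraction of the value range. On the same set, Algorithm 1 with $k=1$ loses a fraction $O(\sqrt{1-\gamma})$.

### 4.2 REPEATED TESTS

Both remaining bounds hide a hard task in a small part of the belief and repeat it. Fix a round length $\ell$ with $\gamma^\ell\ge1/2$, put $\mu=1-\gamma^\ell$, and fix biases $\theta_0,\dots,\theta_m\in[0,1]$. The state consists of a clock, a *bank* bit, an index $j$, and a sign $\chi\in\{-1,0,1\}$. The reward is the bank bit, initially zero. Round $i$ starts at time $i\ell$ and proceeds as follows.

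1. The index $j$ is drawn uniformly from a finite set. Independently, $\chi$ is set to $\pm1$ with probabilities $\mu(1\pm\theta_i)/2$, and to $0$ otherwise.
2. In each of the next $\ell$ transitions, the law of the observation depends only on the clock and $j$. The sign $\chi$ is multiplied by a factor $\pm1$ determined by the clock, $j$, the action, and the observation.
3. At the end of the round, if $\chi\ne0$, the bank is overwritten with $(1+\chi)/2$.

After round $m$, the pair $(j,\chi)$ is discarded and the state is frozen. Let $X_i$ be the product of the factors in round $i$.

**Lemma 6.** *(a) Every policy has value $\sum_i\omega_i(1+\theta_iEX_i)/2$, where the weights do not depend on the policy and satisfy $\omega_i\ge\mu\gamma^{i\ell}/(3(1-\gamma))$.*

*(b) Suppose that the posterior of $j$ has at most $q$ possible values. For $0<\zeta\le1$, there is a set of $O((m+1)\ell q/\zeta^2)$ points such that each reachable belief in round $i$ is within $\theta_i\sqrt\mu+\zeta$ of a point with the same clock value. Frozen beliefs are within $\zeta$ of such a point.*

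*Proof.* Under any policy, the initial signs are independent of the indices, actions, and observations. Given that round $i$ was the last to write to the bank, the bank therefore has mean $(1+\theta_iEX_i)/2$. Let $\omega_i$ be the discounted sum over time of the probability of that event. A write survives each later round with probability $1-\mu=\gamma^\ell$, so

$$\omega_i\ge\mu\sum_{u\ge0}\gamma^{u\ell}\,\gamma^{(i+1+u)\ell}\frac\mu{1-\gamma}=\frac{\mu\gamma^{(i+1)\ell}}{(1-\gamma)(1+\gamma^\ell)}\ge\frac{\mu\gamma^{i\ell}}{3(1-\gamma)}.$$

For (b), condition on a history. The bank is independent of the current pair $(j,\chi)$. Given $j$, the law of $\chi$ is its initial law or the reflection of that law. Replacing it by $(\mu/2,1-\mu,\mu/2)$ moves the belief by at most $\theta_i\sqrt\mu$, by (8). Rounding the bank probability to the nearest multiple of $1/\lceil\zeta^{-2}\rceil$ moves it by at most $\zeta$, by (2). The result is determined by the clock, the rounded probability, and the posterior of $j$. $\square$

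#### 4.2.1 Memory

The first task is the index problem of one-way communication [Kremer et al., 1999].

**Theorem 5.** *Let $\gamma^{32k}\ge1/2$, and let $\delta_t$ be any nondecreasing sequence with $0<\delta_0\le1$. There are a POMDP with two actions and two observations, and a set $\mathcal B\subseteq\bar\Delta$ of size polynomial in $1/(1-\gamma)$ and $1/\delta_0$, with the following properties. Every belief reachable in $t$ steps is within Hellinger distance $\delta_t$ of $\mathcal B$. Every controller of width $2^k$ has regret at least $\mathcal E_k/1152$.*

*Proof.* Put $\ell=32k$, $e_t=\min\{1,\delta_t/\sqrt{1-\gamma^k}\}$, and $\theta_i=e_{i\ell}/24$. Let $m$ be least with $\gamma^{m\ell}\le\delta_0/2$. Since $e_t\ge\delta_0$, the times $t<m\ell$ carry at least half of the sum $\mathcal E_k=\sum_t\gamma^te_t$.

Let $n$ be a power of two with $8k\le n<16k$, and let $j\in\{1,\dots,n\}$. Actions and observations take the values $\pm1$. The first $n$ observations of a round are independent fair signs $u_1,\dots,u_n$, and the factor at step $j$ is $u_j$. The next $\log_2n$ observations spell out $j$. The factor at the following step is the action $a$. All other factors and observations equal $1$. Thus $X_i=u_ja$, and an unrestricted policy achieves $X_i=1$.

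For a controller, let $q$ be its memory just after it sees $u_n$, and put $v_q(j)=E[a\mid q,j]\in[-1,1]$. The index $j$ is independent of $(u,q)$, and $a$ is independent of $u$ given $(q,j)$. The maximal inequality for $2^k$ sub-Gaussian variables gives

$$EX_i=\frac1nE[v_q\cdot u]\le\frac1nE\max_{q'}v_{q'}\cdot u\le\sqrt{\frac{2k\ln2}n}\le\frac12.$$

By Lemma 6(a), the regret is at least

$$\sum_{i=1}^m\frac{\omega_i\theta_i}4\ge\frac\mu{288(1-\gamma)}\sum_{i=1}^m\gamma^{i\ell}e_{i\ell}\ge\frac1{576}\sum_{t<m\ell}\gamma^te_t\ge\frac{\mathcal E_k}{1152}.$$

The middle inequality uses $\gamma^\ell\ge1/2$ and the monotonicity of $e_t$.

The posterior of $j$ has fewer than $2n$ possible values. Also $\mu\le32(1-\gamma^k)$, so $\theta_i\sqrt\mu\le\delta_{i\ell}/4$. Lemma 6(b) with $\zeta=\delta_0/4$ gives a cover of the stated size, with radius $\delta_t/2$ at clock value $t$. Discard unused points, and replace each remaining point by a reachable belief assigned to it. This at most doubles the radius. $\square$

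Suppose $k\ge2\log_2|\mathcal B|$. With two actions and two observations, Algorithm 1 with history length $\lceil k/4\rceil$ has width at most $2^k$ and regret at most $6\mathcal E_k+\epsilon$. In this range, Theorems 2 and 5 match up to an absolute constant for every spacing profile.

The construction also explains the choice of metric. Symmetrizing $\chi$ moves a belief by only $\mu\theta_i$ in 1-norm. With a finer grid for the bank, the 1-norm spacing is therefore $O(\sqrt{1-\gamma^k}\,\delta_t)$. Hence the square-root improvement is impossible if only the 1-norm spacing is known.

#### 4.2.2 Running Time

The second task encodes a truth assignment in the actions, as in [Papadimitriou and Tsitsiklis, 1987]. Consider distinguishing satisfiable 3CNF formulas on $n$ variables from formulas in which every assignment violates at least a fraction $g$ of the clauses. This is NP-hard for some constant $g>0$ [Arora et al., 1998]. The hypothesis Gap-ETH asserts that, for some constants $g,a>0$, it cannot be done in time $O(2^{an})$ [Dinur, 2016, Manurangsi and Raghavendra, 2017].

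**Theorem 6.** *Consider estimating $V^*(b_0)$, given a POMDP with two actions and one observation, and a set $\mathcal B$ with $h(b,\mathcal B)\le\delta$ on $\bar\Delta$. Take $\delta_t=\delta$ in (1), and let "polynomial" refer to the input length, $1/(1-\gamma)$, and $1/\delta$.*

*(a) Under Gap-ETH, there is $c>0$ such that no algorithm, given $k$, achieves error $c\,\mathcal E_k$ in time $2^{ck}$ times a polynomial.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves error $O(\delta(1-\gamma)^{-\beta})$ for a constant $\beta<3/2$.*

*Proof.* Given a formula, take $k=\ell=n$, a rational $\gamma$ with $\gamma^n\ge1/2$, and $m=\lceil1/(1-\gamma)\rceil$. Use any fixed rational bias $\theta\in(0,1/2]$ in every round.

The index $j$ consists of a clause and a subset of its three literal positions. The $n$ actions assign the variables. Each selected literal contributes a factor $-1$ when it is made true, and there is one additional fixed factor $-1$. Averaged over subsets, $X_i$ is $-1$ for a violated clause and $0$ for a satisfied clause.

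Let $\nu$ be the least possible fraction of violated clauses. Lemma 6(a) gives $V^*(b_0)=\omega(1-\theta\nu)/2$, where $\omega=\sum_i\omega_i\ge1/(6(1-\gamma))$ is computable in polynomial time. The posterior of $j$ stays uniform, so Lemma 6(b) with $\zeta=\theta\sqrt\mu$ constructs a polynomial-size set $\mathcal B$ with $\delta=2\theta\sqrt\mu$. The values in the two cases differ by at least

$$\frac{g\theta}{12(1-\gamma)}=\frac g{24}\,\mathcal E_n\ge\frac{g\,\delta}{24\sqrt n\,(1-\gamma)^{3/2}}.$$

For (a), take $\gamma=1-1/(2n)$ and $c<\min\{a,g/48\}$. For (b), take $1/(1-\gamma)$ to be a sufficiently large polynomial in $n$, so that the permitted error is less than half this difference. $\square$

## 5 CONCLUSION

We showed that an arbitrary belief set, combined with $k$ steps of history, supports regret of order $\mathcal E_k$, and that this order is optimal in the worst case. The bound extends to discounted occupancy. It strengthens the discounted reachability bound of Smith and Simmons, and it is strictly better than what the standard update can achieve on the same points.

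As in their theorem, the set $\mathcal B$ is an input. Hsu et al. [2007] can generate their points by forward search when the whole reachable set has a small cover at their finer scale, and we do not know whether this is possible at our coarser scale. We also have not optimized the polynomial factors in Lemma 5 or tested the algorithm experimentally.
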